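# Boundary layers in time-series attribution maps from regularized contrastive learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** xCEBRA attributes latent factors to neurons by training a contrastive encoder with a Jacobian penalty of strength $\lambda$, inverting its Jacobian, and averaging over $T$ time steps. We ask what this average measures when $\lambda>0$. We prove that optimal encoders lose rank on the boundary of the latent space. Near the boundary, the Inverted Neuron Gradient blows up in the direction of the ordinary Neuron Gradient, whose false positives it was designed to remove. For a round arena with angular covariates, the average is asymptotically the true map plus $\sqrt\lambda\log T$ times an explicit boundary integral. In a three-neuron example, for every small $\lambda$, a long recording returns the exact complement of the true connectivity. Aggregating by the maximum fails once $\sqrt\lambda\,T$ is large. Clipping the scores before averaging recovers the connectivity for all small $\lambda$ and all large $T$.

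## 1 Introduction

A latent variable model of a neural population is most useful when it says which neurons carry which factor. The gradient of an encoder does not say this, because the encoder may read a neuron only to cancel another factor. Schneider et al. (2025) address the problem with xCEBRA. They penalize the Jacobian $J_f$ of a contrastive encoder and use its pseudo-inverse $J_f^+$, the *Inverted Neuron Gradient*. Their Theorem 2 asserts that $J_f^+$ has the zeros of the true mixing Jacobian.

The proof of that theorem minimizes the Jacobian among exact minimizers of the contrastive loss, which is the limit $\lambda\to0$. The algorithm uses $\lambda>0$ and sums $|J_f^+|$ over time. The authors also report that the median works about as well as the sum, and the maximum much worse. We determine what these aggregates measure at positive $\lambda$. Our contributions are:

1. We show that global minimizers have a singular boundary layer of width $\sqrt\lambda$, and compute its profile (Theorem 1).
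2. We find the recording lengths at which the mean and the maximum break down (Theorems 2 and 3). The breakdown can reverse every entry of the map (Corollary 1).
3. We prove that a clipped mean identifies the connectivity at positive $\lambda$ (Theorem 3).

The table summarizes the results as $\lambda\to0$ and $T\to\infty$. The divergence affects every entry that the Neuron Gradient of the boundary-normal coordinate selects on the boundary, including absent connections.

| Aggregate | Consistent if | Diverges if |
|---|---|---|
| Maximum | $\sqrt\lambda\,T\to0$ | $\sqrt\lambda\,T\to\infty$ |
| Mean | $\sqrt\lambda\log T\to0$ (no corners or folds) | $\sqrt\lambda\log T\to\infty$ |
| Clipped mean | always | never |

**Related Works.** Identifiability at $\lambda=0$ is due to Zimmermann et al. (2021), and the penalty is that of Hoffman et al. (2019). Approximate identifiability results (Buchholz and Schölkopf, 2024; Nelson et al., 2026) bound the error of the recovered latents, which does not control an inverted Jacobian. Haufe et al. (2014) explained the false positives of linear read-out weights, and Gjølbye et al. (2025) give a local correction for non-linear models.

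Boundary effects of derivative penalties are classical for splines (Rice and Rosenblatt, 1983), as are exponential layers for linear equations (Vishik and Lyusternik, 1957). The closest observation is by Ting and Jordan (2020): Neumann conditions force gradients of Laplacian eigenmaps to vanish at boundary points, which prevents isometric recovery. We derive the layer for global minimizers of a non-convex, non-local loss and determine its effect on attribution. We know of no earlier analysis of the Inverted Neuron Gradient at positive $\lambda$.

## 2 Attribution maps on bounded latent spaces

We use the model of Schneider et al. with Gaussian steps on convex bodies and von Mises steps on circles. Each factor is measured in units of its step size.

**Definition 1 (Data generating process).** Let $Z=Z_1\times\dots\times Z_G$ have dimension $d$. Each $Z_k$ is a convex body in $Y_k=\mathbb R^{d_k}$, or a circle $Z_k=Y_k\subset\mathbb R^2$. Put $Y=\prod_kY_k$. Observations are $x=g(z)$, where $g$ smoothly embeds a neighbourhood of $Z$ in $Y$ into $\mathbb R^D$. With $K(y)=e^{-|y|^2/2}$ and $S\subseteq[G]$, let

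$$p_S(w|z)=\frac{K(z_S-w_S)}{\int K(z_S-w'_S)\,dw'}.\tag{1}$$

The latent process has transition density $p_{[G]}$.

Integrals over $Z$ use the uniform probability measure. Distances $|y-y'|$ are ambient Euclidean distances. Jacobians use arc length on circles.

**Definition 2 (Connectivity).** For a $D\times d$ matrix $X$, let $|X|_{ik}$ be the norm of the part of row $i$ that belongs to factor $k$. Neuron $i$ is *connected* to factor $k$ if $|J_g|_{ik}$ is not identically zero on $Z$.

This score ignores rotations within a factor. For a scalar factor it is the absolute value of the entry.

**Definition 3 (Wall).** The *wall* $W$ is the set of points near which $\partial Z$ is a smooth hypersurface. Let $n$ be its outward unit normal, with factor components $n_k$. Let $\sigma$ be its surface measure divided by the volume of $Z$. Put

$$Q=(J_g^\top J_g)^{-1},\qquad q=n^\top Qn,\qquad b=\frac{Qn}{q},\qquad \nu=\frac{(J_g^+)^\top n}{\sqrt q}.\tag{2}$$

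The unit vector $\nu\in\mathbb R^D$ is the normalized Neuron Gradient of the coordinate normal to the wall, for the ideal encoder with Jacobian $J_g^+$. It can have $\nu_i\ne0$ for a neuron that does not depend on that coordinate.

## 3 Regularized contrastive learning at positive $\lambda$

Write $h=f\circ g:Z\to Y$. With uniform anchors and infinitely many uniform negatives, the InfoNCE loss is, up to a constant,

$$L(h)=\sum_{S\in\mathcal S}\int\Big[\int p_S(w|z)\frac{|h_S(z)-h_S(w)|^2}{2}\,dw+\log\int K\big(h_S(z)-h_S(w)\big)\,dw\Big]dz.\tag{3}$$

The supervised contrastive mode has $\mathcal S=\{\{1\},\dots,\{G\}\}$. The hybrid mode replaces $\{G\}$ by $[G]$. All results hold for both. The regularized objective is

$$L(h)+\lambda\int\|J_f(g(z))\|_F^2\,dz.\tag{4}$$

Throughout, $\varepsilon=\sqrt{2\lambda}$.

**Optimal encoders.** The objective depends only on $h$ and on $J_f$ along the data. An *optimal encoder* minimizes (4) over $h\in H^1(Z;Y)$ and square-integrable $J_f$ with $J_fJ_g=J_h$. Smooth maps are dense in this class, so a minimizer among $C^1$ encoders defined near the data is optimal in this sense.

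The objective and the scores $|J_f^+|_{ik}$ are invariant under the group $\mathcal G$ of factorwise isometries of $Y$. We always take $h$ closest in $L^2$ to the identity within its orbit.

**Obtaining attribution maps.** Scores are evaluated along a stationary Markov chain $z^{(1)},\dots,z^{(T)}$. We assume that its transition density is bounded below by a positive constant and that its stationary density $\pi$ is continuous. The latent process and independent uniform samples both qualify. With $s_j=|J_f^+(g(z^{(j)}))|_{ik}$ and any fixed $\ell>0$, define

$$\hat A^{\rm mean}_{ik}=\frac1T\sum_js_j,\qquad \hat A^{\rm max}_{ik}=\max_js_j,\qquad \hat A^{\rm clip}_{ik}=\frac1T\sum_j\min(s_j,\ell).\tag{5}$$

xCEBRA thresholds the first of these. We say that an event holds *eventually* if there is $\lambda_0>0$ such that its probability tends to one as $T\to\infty$, uniformly over $0<\lambda<\lambda_0$ and over optimal encoders.

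## 4 Identifiability of the aggregated map

The resistance of the loss to moving a single embedded point is the positive definite matrix

$$M(z)=\sum_{S\in\mathcal S}\Big[\operatorname{Cov}_{w\sim p_S(\cdot|z)}(w_S)+\int p_S(z|w)(z_S-w_S)(z_S-w_S)^\top dw\Big].\tag{6}$$

Each summand is padded with zeros and restricted to the tangent space of $Y$ at $z$. On the wall, put $\Lambda=(M/q)^{1/2}$ and $\kappa=n^\top M^{1/2}b$.

**Theorem 1.**

*(a) For every $\lambda>0$, optimal encoders exist. They are smooth in the interior and up to $W$, and $J_f\nu=0$ on $W$. If $W\neq\emptyset$, then $h$ is not an invertible affine map. If moreover $J_f$ has rank $d$ almost everywhere, then $\int\|J_f^+\|_F=\infty$.*

*(b) Let $\lambda\to0$. Then $J_h(z)\to I$ whenever $\operatorname{dist}(z,\partial Z)/\varepsilon\to\infty$. Locally uniformly in $(a,t)\in W\times[0,\infty)$, and with all $t$-derivatives,*

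$$J_h(a-\varepsilon tn)\ \longrightarrow\ P_a(t):=I-e^{-t\Lambda}b\,n^\top.\tag{7}$$

*Proof.* See Appendix A.2. ∎

In the presence of a wall, exact affine identification therefore fails at every positive $\lambda$. Where $\kappa\ne0$, the limiting Inverted Neuron Gradient in the layer is

$$J_gP_a(t)^{-1}=\frac{\nu\,n^\top}{\kappa\,t}+O(1)\qquad(t\to0).\tag{8}$$

This pole is not integrable. Its total weight is

$$B_{ik}=\int_W\frac{|\nu_i|\,|n_k|}{|\kappa|}\,\pi\,d\sigma\in[0,\infty],\tag{9}$$

with $0/0=0$. Thus $B_{ik}>0$ exactly when $\nu_in_k\neq0$ somewhere on $W$.

We say that the model has *no corners or folds* if $W=\partial Z$ and, at every wall point, $\kappa>0$ and $\det P_a(t)>0$ for all $t>0$.

**Theorem 2.** *Let $\delta>0$.*

*(a) For every real $B'<B_{ik}$, eventually $\hat A^{\rm mean}_{ik}\ge B'\varepsilon\log T-\delta$.*

*(b) If there are no corners or folds, then $B_{ik}<\infty$ and eventually*

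$$\Big|\hat A^{\rm mean}_{ik}-\mathbb E_\pi|J_g|_{ik}-B_{ik}\,\varepsilon\log T\Big|\le\delta\,(1+\varepsilon\log T).\tag{10}$$

*(c) If one factor is a ball and the others are circles, then for every $g$ there are no corners or folds, and $\kappa$ is a constant independent of $g$.*

*Proof sketch.* By (8), the score exceeds a large level $y$ with probability about $\varepsilon B_{ik}/y$. Averages of such variables grow like $\varepsilon B_{ik}\log T$. Appendix A.3 gives the complete argument. ∎

**Theorem 3.**

*(a) Let $\lambda\to0$ and $T\to\infty$. If $\varepsilon T\to0$, then $\hat A^{\rm max}_{ik}\to\max_Z|J_g|_{ik}$ in probability. If $\varepsilon T\to\infty$ and $B_{ik}>0$, then $\hat A^{\rm max}_{ik}\to\infty$ in probability.*

*(b) For every $\delta>0$, eventually $\big|\hat A^{\rm clip}_{ik}-\mathbb E_\pi\min(|J_g|_{ik},\ell)\big|\le\delta$. Hence every sufficiently small positive threshold on $\hat A^{\rm clip}$ eventually recovers the connectivity exactly.*

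*Proof.* See Appendix A.4. ∎

## 5 Application to position and head direction codes

Consider a position $s\in[-1,1]$ and a heading $\theta$ on the unit circle. Two neurons code for heading and one is conjunctive:

$$g(s,\theta)=(\cos\theta,\ \sin\theta,\ s+\beta\sin\theta).$$

Evaluate the scores along the latent process. Threshold $\hat A^{\rm mean}$ at the average of its entries, which is the z-score rule of Schneider et al.

**Corollary 1.** *For every sufficiently large $\beta$ there is $\lambda_0>0$ such that, for each fixed $\lambda\in(0,\lambda_0)$, with probability tending to one as $T\to\infty$,*

$$\text{true connectivity}=\begin{pmatrix}0&1\\0&1\\1&1\end{pmatrix},\qquad \text{estimate}=\begin{pmatrix}1&0\\1&0\\0&0\end{pmatrix}.$$

*In particular, the auROC is zero.*

*Proof.* The vector $\nu$ is tangent to the data manifold and orthogonal to $\partial_\theta g$, so

$$\nu=\pm\frac{(\beta\sin\theta\cos\theta,\ -\beta\cos^2\theta,\ 1)}{\sqrt{1+\beta^2\cos^2\theta}}.$$

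The normal $n$ has no heading component, so the second column of $B$ vanishes. Both $\pi$ and $\kappa$ are constant on the wall. The first column is therefore proportional to the averages of $|\nu_i|$ over $\theta$, which tend to $(2/\pi,2/\pi,0)$ as $\beta\to\infty$. For large $\beta$, the two absent connections lie strictly above the average entry of $B$, and the other four lie strictly below it. By (10), with probability tending to one, $\hat A^{\rm mean}/(\varepsilon\log T)$ is entrywise within $2\delta$ of $B$. Take $\delta$ small. ∎

False connections also occur with linear mixing on a box. On the faces orthogonal to coordinate $j$, $\nu$ is proportional to row $j$ of $J_g^+$. By Theorem 2(a), for small fixed $\lambda$, every false positive of the ideal Neuron Gradient has a diverging mean score. An instance is neuron 1 and factor 2 in $g(z)=(z_1,z_1+z_2)$, which has the connectivity graph of the xCEBRA benchmark.

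## 6 Discussion

**Mean, median and maximum.** The maximum breaks down at $T\asymp\lambda^{-1/2}$. Without corners or folds, the mean lasts until $\log T\asymp\lambda^{-1/2}$. The median score of an absent connection tends to zero, by Theorem 3(b) and Markov's inequality. This agrees with the ranking observed by Schneider et al., and with the good performance of the mean at moderate $T$. The median can miss a neuron whose tuning is flat on most of the latent space, whereas the clipped mean detects it.

**Limitations.** The results concern global minimizers of the population loss with noiseless observations. We report no experiments, and a finite network may not resolve the layer. Spheres of dimension two or more are not treated. With corners or folds, Theorems 1, 2(a) and 3 hold, but we have no matching upper bound for the mean.

## 7 Conclusions

On a latent space with a wall, small regularization and long recordings are limits that do not commute. For a round arena with angular covariates, letting $\lambda\to0$ first gives the true attribution map. Letting $T\to\infty$ first gives, after normalization, the Neuron Gradient averaged over the wall. Clipping removes the discrepancy and needs no retraining.

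# Appendix

## A Proofs

Constants $c,C>0$ may change between lines. They do not depend on $\lambda$ or on the minimizer. Besides basic Sobolev theory, we use two results.

- **Lifting** (Bethuel and Zheng, 1988). An $H^1$ map from a bounded convex domain to a circle has a real-valued angle in $H^1$.
- **Elliptic regularity** (Agmon et al., 1959). Let $v\in H^1$ solve $\operatorname{div}(Q\nabla v)=F$, with $Q$ smooth and uniformly elliptic. Work in the interior, or near a smooth boundary piece with smooth conormal data. Then locally $F\in L^p$ implies $v\in W^{2,p}$ for $2\le p<\infty$, and $F\in C^{m,\alpha}$ implies $v\in C^{m+2,\alpha}$. These norms are bounded by those of the data and $\|v\|_{H^1}$.

### A.1 Preliminaries

Put $\langle X,X'\rangle_Q=\operatorname{tr}(XQX'^\top)$ and $\mathcal E(h)=\int\langle J_h,J_h\rangle_Q$. Any admissible $J_f$ equals $J_hJ_g^++N$ with $NJ_g=0$, and then $\|J_f\|_F^2=\langle J_h,J_h\rangle_Q+\|N\|_F^2$. Optimal encoders thus correspond to minimizers of $L+\lambda\mathcal E$, and

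$$J_f=J_hJ_g^+,\qquad J_f^+=J_gJ_h^{-1}\quad\text{where }\det J_h\neq0.\tag{11}$$

**Lemma 1.** *Minimizers exist, are bounded in $H^1$, and converge to the identity in $H^1$ as $\lambda\to0$. In particular, $J_f^+\to J_g$ in measure.*

*Proof.* We first follow Zimmermann et al. The difference $L(h)-L(\mathrm{id})$ is the sum over $S$ of the averaged Kullback–Leibler divergence from $p_S(\cdot|z)$ to the density proportional to $K(h_S(z)-h_S(\cdot))$. If it vanishes, then $|h_S(z)-h_S(w)|^2-|z_S-w_S|^2$ is almost everywhere a function of $z$ alone. By symmetry it is constant. The constant is zero, since $h$ and $\mathrm{id}$ both have arbitrarily small oscillation on suitable sets of positive measure.

So $h_S$ is almost everywhere a Euclidean isometry applied to $z_S$. In the hybrid mode, the first $G-1$ block rows and orthogonality force the isometry for $S=[G]$ to be block diagonal. Hence the minimizers of $L$ are exactly the elements of $\mathcal G$.

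By Jensen's inequality, the logarithm in (3) lies between $-\frac12\int|h_S(z)-h_S(w)|^2dw$ and $0$. Dominated convergence then shows that $L$ is continuous in $L^2$. Translation invariance, the Poincaré inequality and Rellich's theorem give existence.

Comparison with the identity gives

$$\mathcal E(h)\le\mathcal E(\mathrm{id}),\qquad L(h)\le L(\mathrm{id})+\lambda\mathcal E(\mathrm{id}).$$

The non-circular coordinates of $h$ have the same mean as those of $\mathrm{id}$, so $h$ is bounded in $H^1$. Any weak limit as $\lambda\to0$ lies in $\mathcal G$, and equals $\mathrm{id}$ by our choice of representative. The bound on $\mathcal E$ makes the convergence strong. The last claim follows from (11). ∎

Let $C^h_S(y)=\int K(y-h_S(w))\,dw$. The cost of moving the single point $z$ to $y$ is

$$V_h(z,y)=\sum_S\Big[\int\big(p_S(w|z)+p_S(z|w)\big)\frac{|y_S-h_S(w)|^2}2dw+\log C_S^h(y_S)+\int\frac{K(y_S-h_S(w))}{C^h_S(h_S(w))}dw\Big].\tag{12}$$

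We write $\nabla V_h$ for its gradient in $y\in Y$. Let $y^E$ denote the non-circular coordinates of $y$, and let $Y_R=\{y\in Y:|y^E|\le R\}$.

**Lemma 2.** *There is $R$ such that, for all $\lambda>0$, minimizers take values in $Y_R$ and satisfy*

$$\int\varepsilon^2\langle J_h,J_\varphi\rangle_Q+\nabla V_h(z,h)\cdot\varphi=0\qquad\text{for all }\varphi\in H^1(Z;\mathbb R^d).\tag{13}$$

*For every $\tilde h$ with values in $Y_R$,*

$$L(\tilde h)-L(h)\le\int\big[V_h(z,\tilde h)-V_h(z,h)\big]dz+C\Big(\int|\tilde h-h|\Big)^2.\tag{14}$$

*Proof.* Since $K$ decreases with distance, Chebyshev's association inequality gives

$$\int|y-h_S(w)|\,\frac{K(y-h_S(w))}{C_S^h(y)}\,dw\le\int|y-h_S(w)|\,dw\le|y|+C.$$

This justifies differentiating (3) along bounded variations, which yields (13) for bounded $\varphi$. It also bounds the gradient of the second term of (12) by $|y^E_S|+C$.

The third term has bounded gradient. Indeed, partition the ambient space into unit cubes. If $h_S$ falls in a cube with probability $m>0$, then $C_S^h\ge cm$ on that cube. The cube therefore contributes at most $C\sup|\nabla K(y_S-\cdot)|$, with the supremum over the cube. These suprema have a bounded sum.

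The gradient of the first term has inner product at least $(1+c)|y_S^E|^2-C|y_S^E|$ with $y_S^E$, because $\int p_S(z|w)\,dw\ge c$. Summing over $S$,

$$y^E\cdot\nabla V_h(z,y)\ge c|y^E|^2-C|y^E|.$$

Fix $R$ so that the right side is positive outside $Y_R$ and $Z$ lies in the interior of $Y_R$. Test (13) with $\varphi=\min\{(|h^E|-R)_+,1\}\,h^E/|h^E|$. This is the gradient of a convex function evaluated at $h^E$, so $\langle J_h,J_\varphi\rangle_Q\ge0$. Hence $h\in Y_R$ almost everywhere. Now $\nabla V_h(z,h)$ is bounded, and (13) extends to all $\varphi$ by density.

For (14), let $v=\tilde h_S-h_S$. The change in the quadratic term of (3) equals the integrated change in the first term of (12), minus $\iint p_S(w|z)\,v(z)\cdot v(w)$. For the logarithm, put $\alpha=C_S^{\tilde h}/C_S^h-1$. On bounded sets, $\alpha$ has Lipschitz constant at most $C\int|v|$. Since $\log(1+\alpha)\le\alpha$,

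$$\log C_S^{\tilde h}(\tilde h_S(z))\le\log C_S^h(\tilde h_S(z))+\alpha(h_S(z))+C|v(z)|\int|v|.$$

Finally, $\int\alpha(h_S(z))\,dz$ is the integrated change in the third term of (12). ∎

**Lemma 3.** *There is $\eta_0>0$ such that, for small $\lambda$, there is a smooth $\zeta:Z\to Y$ with $\nabla V_h(z,\zeta(z))=0$ and*

$$V_h(z,y)-V_h(z,\zeta(z))\ge c|y-\zeta(z)|^2\qquad(y\in Y_R).$$

*Moreover, $\nabla^2V_h\ge cI$ within distance $2\eta_0$ of $\zeta(z)$. As $\lambda\to0$, $\zeta\to\mathrm{id}$ in every $C^m$, and $\nabla^2V_h(z,\zeta(z))\to M(z)$ uniformly.*

*Proof.* With $r=\frac12(|y_S-w_S|^2-|z_S-w_S|^2)$, substitution in (12) gives

$$V_{\rm id}(z,y)-V_{\rm id}(z,z)=\sum_S\Big[\mathrm{KL}\big(p_S(\cdot|z)\,\|\,p_S(\cdot|y)\big)+\int p_S(z|w)\,(r+e^{-r}-1)\,dw\Big].$$

This is positive for $y\ne z$. Its Hessian at $y=z$ is $M(z)$, which is positive definite because each covariance in (6) is. By Lemmas 1 and 2, $V_h\to V_{\rm id}$ in every $C^m(Z\times Y_R)$. Compactness and the implicit function theorem give the claims. ∎

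### A.2 Proof of Theorem 1

Regard $Y$ as a flat abelian group, with operations $\oplus,\ominus$ given by adding and subtracting coordinates and angles. Put $u=h\ominus\zeta$, and let $|u|$ be its geodesic distance from zero. Then $J_h=J_\zeta+J_u$, and $|u|$ is comparable to $|h-\zeta|$. Decrease $\eta_0$ so that $2\eta_0$ is below the injectivity radius.

Since $V_h$ need not be convex, the main task is to exclude thin spikes of $u$.

**Lemma 4.** *For small $\lambda$ and every $z_0\in Z$,*

$$\int_{Z\cap B(z_0,\varepsilon)}\big(\varepsilon^2|J_u|^2+|u|^2\big)\le C\varepsilon^{d+2}.$$

*Proof.* **Step 1: large values.** For fixed $\eta\le\eta_0$, put

$$e(\eta)=\int_{|u|>\eta}\big(\varepsilon^2|J_u|^2+|u|^2\big),\qquad \Theta_\eta(u)=\frac{u}{|u|}\min\{|u|,(2\eta-|u|)_+\}.$$

The map $\Theta_\eta:Y\to\mathbb R^d$ is 1-Lipschitz. It is the identity for $|u|\le\eta$ and zero for $|u|\ge2\eta$. We compare $h$ with $\tilde h=\zeta\oplus\Theta_\eta(u)$, which takes values in $Y_R$.

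Lemma 3 gives $V_h(z,h)-V_h(z,\tilde h)\ge c|h-\tilde h|^2$. For $|u|\le2\eta$ this follows from convexity along the ray, and otherwise from quadratic growth. The two maps agree outside $\{|u|>\eta\}$, whose measure tends to zero. By Cauchy–Schwarz, the last term of (14) can therefore be absorbed for small $\lambda$, so

$$L(\tilde h)-L(h)\le-c\int_{|u|>2\eta}|u|^2.$$

Expanding the square and using the Lipschitz bound,

$$\mathcal E(\tilde h)-\mathcal E(h)\le-c\int_{|u|>2\eta}|J_u|^2+C\int_{|u|>\eta}|J_u|.$$

Minimality of $h$ now gives

$$e(2\eta)\le C\varepsilon^2\int_{|u|>\eta}|J_u|\le\frac{C\varepsilon}{\eta}\int_{|u|>\eta}\varepsilon|J_u|\,|u|\le\frac{C\varepsilon}\eta\,e(\eta).$$

The function $e$ is bounded by Lemma 1. Iterating $d+2$ times from $\eta=2^{-d-2}\eta_0$ yields $e(\eta_0)\le C\varepsilon^{d+2}$.

**Step 2: localization.** Test (13) with $\varphi=\omega\,\Theta_{\eta_0}(u)$, where $\omega=e^{-\gamma|z-z_0|/\varepsilon}$. On $\{|u|\le\eta_0\}$ we have $\nabla V_h\cdot u\ge c|u|^2$, so the integrand is at least

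$$\omega\Big[c\big(\varepsilon^2|J_u|^2+|u|^2\big)-C\varepsilon^2|J_u|-C\gamma\varepsilon(1+|J_u|)|u|\Big].$$

For a small fixed $\gamma$, Young's inequality bounds this below by $\omega\,[c(\varepsilon^2|J_u|^2+|u|^2)-C\varepsilon^2]$. On $\{|u|>\eta_0\}$ the integrand has absolute value at most $C(\varepsilon^2|J_u|^2+|u|^2)$. Step 1 and $\int\omega\le C\varepsilon^d$ finish the proof. ∎

**Part (a).** Lift $h$ locally. Equation (13) is the weak form of $\varepsilon^2\operatorname{div}(Q\nabla h)=\nabla V_h(z,h)$, read componentwise, with boundary condition $J_hQn=0$. The right side is bounded and is a smooth function of $(z,h)$. Elliptic regularity gives smoothness in the interior and up to $W$.

By (11), $J_f\nu=J_hQn/\sqrt q=0$ on $W$. In particular $J_h$ is singular there. At distance $s$ from a compact piece of $W$, the $d$-th singular value of $J_f$ is $O(s)$. Wherever that value is nonzero, $\|J_f^+\|_F$ is at least its reciprocal, and $1/s$ is not integrable.

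**Part (b).** Lift $u$ on $Z\cap B(z_0,\varepsilon)$, which is convex in flat coordinates and has measure at least $c\varepsilon^d$. By Lemma 4 and the Poincaré inequality, the lift is within $O(\varepsilon)$ of its mean, in root mean square. The bound on $|u|$ places this mean within $O(\varepsilon)$ of a period, which we subtract.

Then $U(\xi)=u(z_0+\varepsilon\xi)/\varepsilon$ is bounded in $H^1$ on the rescaled set. With $z=z_0+\varepsilon\xi$, it solves

$$\operatorname{div}_\xi(Q\nabla_\xi U)=\varepsilon^{-1}\nabla V_h(z,\zeta\oplus\varepsilon U)-\varepsilon\operatorname{div}_z(Q\nabla_z\zeta),\tag{15}$$

with $J_UQn=-J_\zeta Qn$ on the wall. The first term on the right equals $\big(\int_0^1\nabla^2V_h(z,\zeta\oplus s\varepsilon U)\,ds\big)U$. The matrix in parentheses is bounded, with all its derivatives in $(\xi,U)$.

Suppose $B(z_0,\varepsilon)$ meets $\partial Z$ only within a fixed compact subset of $W$. The rescaled coefficients and boundary are then uniformly smooth. Repeated use of elliptic regularity bounds $U$ in every $C^m$ on the half-size ball, uniformly in $z_0$ and $\lambda$. In particular $|u|\le C\varepsilon$ there, so the local lifts agree on overlaps.

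Now take $\lambda\to0$ and convergent centres $z_0$. Assume either that $\operatorname{dist}(z_0,\partial Z)/\varepsilon\to\infty$, or that $z_0$ stays in a compact subset of $W$. A subsequence of $U$ converges locally in every $C^m$. The limit is bounded, has bounded gradient, and solves the constant-coefficient system

$$\operatorname{div}(Q\nabla U)=MU.$$

In the first case the domain is $\mathbb R^d$. In the second it is the half-space $t=-n\cdot\xi>0$, with $J_UQn=-Qn$ at $t=0$.

Such solutions are unique. Indeed, test the difference of two solutions against itself times $e^{-\gamma|\xi|}$. For small $\gamma$, the positivity of $Q$ and $M$ absorbs the cross term and forces the difference to vanish.

In the first case, therefore, $U=0$. In the second, $U=-\Lambda^{-1}e^{-t\Lambda}b$, because this function satisfies $qU''=MU$ and $J_UQn=-qb=-Qn$ at $t=0$. Its Jacobian is $-e^{-t\Lambda}bn^\top$. Since $J_h=J_\zeta+J_U$ and the sequences were arbitrary, (b) follows. ∎

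### A.3 Proof of Theorem 2

The transition density of the chain is at least $\rho\pi$ for some $\rho\in(0,1)$. The kernel is thus a mixture of independent sampling from $\pi$, with weight $\rho$, and another $\pi$-preserving kernel. It contracts mean-zero functions in $L^2(\pi)$ by the factor $1-\rho$. Writing $\bar X$ for the time average of a function $X$, we obtain

$$\operatorname{Var}\bar X\le \frac{C\,\mathbb E_\pi X^2}{T},\qquad \mathbb P(\text{no sample lies in }F)\le(1-\rho\,\pi(F))^{T}.\tag{16}$$

The next lemma uses the truncation argument for the St. Petersburg game (Feller, 1968).

**Lemma 5.** *Fix $B\geq 0$, $\delta>0$ and $y_0\ge1$. Suppose $0<\varepsilon\le1$, $X\ge0$, and $|y\,\pi(X>y)-\varepsilon B|\le\varepsilon\delta$ for all $y\ge y_0$. Then*

$$\big|\bar X-\mathbb E_\pi\min(X,y_0)-B\varepsilon\log T\big|\le2\delta(1+\varepsilon\log T)$$

*with probability tending to one as $T\to\infty$, uniformly in $X$ and $\varepsilon$.*

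*Proof.* Truncate $X$ at $y_T=T\sqrt{\log T}$. This changes some sample with probability $O(1/\sqrt{\log T})$. The truncated mean is

$$\mathbb E_\pi\min(X,y_0)+\int_{y_0}^{y_T}\pi(X>y)\,dy,$$

and the integral is within $(\delta+o(1))\varepsilon\log T$ of $B\varepsilon\log T$. The truncated second moment is $O(1+\varepsilon y_T)$. By (16), the truncated average has variance $O(1/T+\varepsilon\sqrt{\log T})$, which is uniformly $o\big((1+\varepsilon\log T)^2\big)$. Apply Chebyshev's inequality. ∎

Near the wall, use the coordinates $z=a-\varepsilon tn$. On compact sets of $(a,t)$, the stationary measure is $\varepsilon(\pi(a)+o(1))\,dt\,d\sigma$. Put

$$\Delta(a,t)=\det J_h(z),\qquad \Delta_0(a,t)=\det P_a(t)=1-n^\top e^{-t\Lambda}b.$$

Theorem 1(a) gives $\Delta(a,0)=0$ *exactly*. Theorem 1(b) gives $\partial_t\Delta\to\partial_t\Delta_0$. Together these imply that $\Delta/t\to\Delta_0/t$ locally uniformly, up to and including $t=0$. Where $\Delta\ne0$, (11) reads

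$$t\,J_f^+=\frac{J_g\operatorname{adj}J_h}{\Delta/t}.\tag{17}$$

Since $n^\top b=1$, we have $\operatorname{adj}P_a(0)=bn^\top$. At $t=0$, the limiting numerator of (17) is therefore $\nu n^\top/\sqrt q$, and the limiting denominator is $\kappa/\sqrt q$. This also proves (8).

**Part (a).** Fix a compact $W_0\subset W$ and $\eta>0$, and put

$$w_\eta=\frac{(|\nu_i||n_k|-\eta)_+}{|\kappa|+\eta}.$$

By (17), there is $t_0>0$ such that, for small $\lambda$, $|J_f^+|_{ik}\ge w_\eta(a)/t$ on $W_0\times(0,t_0]$ wherever $\Delta\neq0$.

The exceptional set is null. Each $\Delta_0(a,\cdot)$ is analytic and tends to $1$, so one of its derivatives at $0$ is nonzero. Decrease $t_0$ and $\lambda$. By compactness and (7), for each $a\in W_0$ some derivative of $\Delta(a,\cdot)$ then has no zero in $[0,t_0]$. By Rolle's theorem, $\Delta(a,\cdot)$ has finitely many zeros there.

Let $X=w_\eta(a)/t$ on this collar and $X=0$ elsewhere, so that $|J_f^+|_{ik}\ge X$ almost everywhere. As $\lambda\to0$,

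$$\varepsilon^{-1}y\,\pi(X>y)\to\int_{W_0}w_\eta\,\pi\,d\sigma,\tag{18}$$

uniformly in $y\ge\max(1,\max w_\eta/t_0)$. By monotone convergence, $W_0$ and $\eta$ can be chosen so that this integral exceeds $B'$. Lemma 5 with a sufficiently small tolerance proves (a).

**Part (b).** Now $\Delta_0/t$ is continuous and positive on $\partial Z\times[0,\infty)$. In particular $\kappa$ is bounded below, so $B_{ik}<\infty$. By Theorem 1(b), there is $t_1$ such that, for small $\lambda$, $\|J_h-I\|\le\frac12$ at distance at least $\varepsilon t_1$ from $\partial Z$. On $\partial Z\times(0,t_1]$, (17) shows that $t|J_f^+|_{ik}$ converges uniformly. The limit is continuous up to $t=0$, where it equals $w=|\nu_i||n_k|/\kappa$.

Given $\eta>0$, we can therefore choose $t_0$ such that, for small $\lambda$,

$$\big|\,t|J_f^+|_{ik}-w(a)\big|\le\eta\qquad(0<t\le t_0),$$

while $|J_f^+|_{ik}$ is uniformly bounded outside this collar. For all $y$ above a fixed $y_0\ge\max_Z|J_g|_{ik}$, it follows that

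$$\{0<t<(w-\eta)/y\}\subseteq\{|J_f^+|_{ik}>y\}\subseteq\{t\le(w+\eta)/y\}.$$

Hence $X=|J_f^+|_{ik}$ satisfies the hypothesis of Lemma 5 with $B=B_{ik}$ and any prescribed tolerance, once $\eta$ and then $\lambda$ are small. By Lemma 1, $\mathbb E_\pi\min(X,y_0)\to\mathbb E_\pi|J_g|_{ik}$ as $\lambda\to0$. This proves (10).

**Part (c).** The boundary is smooth. For $a\in\partial Z$, some factorwise isometry of $Z$ fixes $a$ and acts on the tangent space as $2nn^\top-I$. It preserves every $p_S$, so this matrix commutes with $M(a)$. Hence $Mn=\mu n$ with $\mu>0$. The number $\mu$ does not involve $g$, and it is constant because the symmetries act transitively on $\partial Z$. Thus $\kappa=\sqrt\mu$, and $\Delta_0=1-e^{-t\sqrt{\mu/q}}>0$ for $t>0$. ∎

### A.4 Proof of Theorem 3

**Part (a).** If $\varepsilon T\to0$, choose $r\to\infty$ with $r\varepsilon T\to0$. The points within $r\varepsilon$ of $\partial Z$ have measure $O(r\varepsilon)$, so with probability tending to one no sample lies among them. On the remaining points, $J_f^+-J_g\to0$ uniformly, by Theorem 1(b) and (11). By (16), any fixed neighbourhood of a maximizer of $|J_g|_{ik}$ is visited with probability tending to one. This gives the first claim.

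If $B_{ik}>0$, then (18) gives $\pi(|J_f^+|_{ik}>y)\ge c\varepsilon/y$ for all large $y$ and small $\lambda$. When $\varepsilon T\to\infty$, (16) shows that, for each fixed $y$, this set is visited with probability tending to one.

**Part (b).** By Lemma 1 and bounded convergence,

$$\mathbb E_\pi\min(|J_f^+|_{ik},\ell)\to\mathbb E_\pi\min(|J_g|_{ik},\ell)\qquad(\lambda\to0).$$

By (16), $\hat A^{\rm clip}_{ik}$ has variance at most $C\ell^2/T$ for every $\lambda$. Chebyshev's inequality gives the estimate. Since $J_g$ is continuous and $\pi>0$, the limit is positive exactly for connected pairs. Any threshold strictly between zero and the smallest positive limit therefore eventually recovers the connectivity. ∎
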